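# A SHORT PROOF THAT MINIMAX METHODS TRACK PROJECTED DYNAMICS AT THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At the Edge of Stability (EoS), gradient descent oscillates around a trajectory that is projected onto a stable set. Anonymous (2026, Theorem 6.5) extends this description to minimax methods, whose critical eigenvalue may be complex. In this paper, we give a short, self-contained proof of that theorem, with the same error bounds and time horizon. We first show that the rotational term of the predicted dynamics is negligible under the theorem's own assumptions. We then bound the predicted dynamics with an energy whose two parts are evaluated one step apart. Finally, we treat the prediction as an approximate orbit of the true update map, which is almost nonexpansive. Two hypotheses of the original theorem turn out to be unnecessary.

## 1 INTRODUCTION

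When a neural network is trained by gradient descent with step size $\eta$, the top Hessian eigenvalue often climbs to $2/\eta$ and stays close to it (Cohen et al., 2021). Damian et al. (2023) explain this Edge of Stability (EoS) by a negative feedback called self-stabilization. They prove that, up to a small error, the iterates equal a projected trajectory plus an explicit oscillation. Later works treat stochastic gradients (Liao et al., 2026) and longer horizons, either formally (Berthier, 2026) or for structured losses (Triggiano, 2026). All of them concern minimization, where the eigenvalues are real.

For minimax methods, the Jacobian is not symmetric and the oscillation can rotate. Anonymous (2026), which we call the *source paper*, proves the corresponding tracking theorem in this setting. Its proof, the only one we know of, uses eight lemmas and a hundred numbered equations. It corrects an energy to absorb the rotation, transforms the unknown true trajectory, and propagates the errors through the predicted dynamics. We therefore ask:

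*How much of this analysis does the theorem need?*

In this paper, we show that the energy correction and the stability analysis of the predicted dynamics can both be removed. Our proof makes three changes:

- **The Rotational Term Is Negligible.** In Section 4.2, we show that approximate normality makes the rotational term an error term, so it needs no cancellation argument.
- **A Staggered Energy.** In Section 4.3, we shift one part of the energy by one time step, after which the energy estimate amounts to completing a square. This also removes an assumption on the predicted trajectory.
- **Comparison Through the True Map.** In Section 4.4, we insert the prediction into the true update. Errors then propagate through a map whose Lipschitz constant can be read off from its Jacobian.

Several ingredients come from the source paper, and we reprove each in the form we need. They are the Lagrange multiplier analysis of the projection (its Lemma D.10, which extends a lemma of Damian et al., 2023), the differentiated commutator (Lemma D.11), the unshifted energy (Lemma D.12), and a quadratic change of variables (Lemma D.13). The last is a classical normal-form step (Kuznetsov, 2004). Staggering in time is familiar from the leapfrog scheme (Hairer et al., 2006), and our comparison is the usual consistency-and-stability argument of numerical analysis (Hairer et al., 1993).

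### 1.1 Notations

We write $v^\top$ and $v^H$ for the transpose and conjugate transpose, and $v\cdot w$ for the real inner product. Norms are Euclidean or operator norms. Real linear and bilinear maps are extended complex-linearly in each argument, which changes their norms by at most a factor of 2. The symbol $\Theta(1)$ denotes a quantity between two positive constants. Implicit constants depend only on the constants in the hypotheses of Theorem 3.2, and not on $t$, $d$, $\eta$, $\rho_2$ or $\epsilon$.

## 2 PRELIMINARIES

The definitions in this section are those of the source paper.

**Update Operator and Critical Eigenvalue** Let $T\in C^2(\mathbb R^d;\mathbb R^d)$ and $z_{t+1}=z_t-\eta T(z_t)$. Extragradient has this form, and so does optimistic gradient descent ascent on a doubled state space. The stability region is $D_\eta:=\{\omega\in\mathbb C:|1-\eta\omega|\le1\}$.

Let $\Lambda(z)$ be the critical eigenvalue of $DT(z)$, the one that reaches $\partial D_\eta$. Its eigenvector $u(z)$ is real with $\|u\|^2=1$ if $\Lambda$ is real, and has $\|u\|^2=2$ otherwise, as in Appendices C and D of the source paper. Set
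$$\phi(z):=\frac{|1-\eta\Lambda(z)|^2-1}{2\eta}.$$

**Projected Dynamics** Let $\mathcal M:=\{z:\phi(z)\le0,\ u(z)^HT(z)=0\}$. Starting from $z_0^\dagger\in\mathcal M$ with $\phi(z_0^\dagger)=0$, define
$$z_{t+1}^\dagger:=\operatorname{proj}_{\mathcal M}\big(z_t^\dagger-\eta T(z_t^\dagger)\big).$$
A subscript $t$ on $T$, $\Lambda$, $u$, $\phi$ or their derivatives means evaluation at $z_t^\dagger$. Let $P_t$ be the orthogonal projector onto $U_t:=\operatorname{span}_{\mathbb R}\{\operatorname{Re}u_t,\operatorname{Im}u_t\}$, and let $P_t^\perp:=I-P_t$. Put
$$g_t:=P_t^\perp\nabla\phi_t,\qquad \alpha_t:=-\nabla\phi_t\cdot T_t,\qquad \beta_t^\perp:=g_t\cdot D^2T_t[u_t,\bar u_t],\qquad b_t:=\frac{\beta_t^\perp}{2\|g_t\|^2},$$
$$\delta_t:=\sqrt{2\alpha_t/\beta_t^\perp},\qquad \delta:=\sup_t\delta_t,\qquad \epsilon:=\sup_t\eta\sqrt{\alpha_t}.$$

**Predicted Dynamics** The predicted deviation $v_t^\star$ starts at $v_0^\star:=z_0-z_0^\dagger$. Its coordinates are
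$$x_t^\star:=\frac{u_t^Hv_t^\star}{\|u_t\|},\qquad y_t^\star:=(\eta\Lambda_t-1)(P_t^\perp\nabla\Lambda_t)^Hv_t^\star,$$
and it evolves by
$$
\begin{aligned}
v_{t+1}^\star:={}&P_{t+1}^\perp\Big[(I-\eta DT_t)P_t^\perp v_t^\star+\eta b_t\big(\delta_t^2-|x_t^\star|^2\big)g_t-\tfrac\eta2\operatorname{Re}\big((x_t^\star)^2D^2T_t[u_t,u_t]\big)\mathbf 1_{\{\Lambda_t\notin\mathbb R\}}\Big]\\
&+\|u_t\|\operatorname{Re}\big((1-\eta\Lambda_t)(1+\eta\overline{y_t^\star})\,x_t^\star u_{t+1}\big).
\end{aligned}\tag{1}
$$
We call the last term in the square bracket the *rotational term*.

## 3 TRACKING HOLDS UNDER FEWER ASSUMPTIONS

**Assumption 3.1.** The following hold for every $t$.

- **(A1)** $\alpha_t>0$, and $DT_t$ is normal.
- **(A2)** $\Lambda_t$ is simple and lies at distance greater than $\Delta/\eta$ from every other eigenvalue of $DT_t$, where $\Delta>0$ is fixed.
- **(A3)** $\rho_2:=\sup_z\|D^2T(z)\|$ is finite, and $D^2T$ is $O(\eta\rho_2^2)$-Lipschitz.
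- **(A4)** The ratios $\alpha_t/(\|T_t\|\|g_t\|)$, $\beta_t^\perp/\|g_t\|^2$ and $\|g_t\|/\rho_2$ are $\Theta(1)$.
- **(A5)** $\|D^2T_t[v,w]\|\le O(\epsilon\rho_2)\|v\|\|w\|$ for $v,w\in U_t^\perp$. Every eigenvalue $\lambda\notin\{\Lambda_t,\bar\Lambda_t\}$ of $DT_t$ has $\operatorname{dist}(\lambda,D_\eta)\le O(\epsilon)\|DT_t\|$.
- **(A6)** $\big\|D\big(DT(DT)^\top-(DT)^\top DT\big)(z_t^\dagger)\big\|=O(\epsilon\rho_2/\eta)$.
- **(A7)** The component of $D^2T_t[u_t,\bar u_t]$ orthogonal to $\operatorname{span}_{\mathbb R}\{U_t,\nabla\phi_t\}$ has norm $O(\epsilon\rho_2)$.

We keep two conventions of the source paper (see its Lemmas D.8 and D.11). First, within distance $\Delta/(4\eta\rho_2)$ of $z_t^\dagger$, the eigenvalue $\Lambda(z)$ is the continuous branch through $\Lambda_t$. Second, the phases of the eigenvectors are coherent: $\arg(u_t^Hu_{t+1})=O(\epsilon^2)$. For instance, one may choose $u_t^Hu_{t+1}>0$.

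**Theorem 3.2.** *Suppose that Assumption 3.1 holds, $\|z_0-z_0^\dagger\|=O(\delta)$, and $\mathcal T=O(\epsilon^{-1})$. If $\epsilon$ is small enough, then for all $t\le\mathcal T$,*
$$z_t=z_t^\dagger+v_t^\star+O(\epsilon\delta),\tag{2}$$
$$\Lambda(z_t)=\Lambda_t-(1-\eta\Lambda_t)\overline{y_t^\star}+\frac{\nabla\Lambda_t^\top u_t}{\|u_t\|}x_t^\star+O(\epsilon^2/\eta).\tag{3}$$

Conditions (A1)–(A7) are taken from Assumptions 6.1, 6.3 and 6.4 of the source paper, so Theorem 3.2 contains its Theorem 6.5. That theorem also assumes $P_0^\perp(z_0-z_0^\dagger)=0$, and it assumes $|w\cdot DT_tw|\le O(\epsilon)\|DT_t\|\|w\|^2$ for $w=P_t^\perp v_t^\star$. We use neither condition.

## 4 WHY THE ITERATES FOLLOW THE PREDICTION

This section states the steps of the proof, all under the hypotheses of Theorem 3.2. Appendix A proves them in the same order.

### 4.1 Rescaling Leaves One Small Parameter

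Replace $T$ by $z\mapsto\eta^2\rho_2T(z/(\eta\rho_2))$ and the step size by 1. This multiplies

- $z_t$, $z_t^\dagger$, $v_t^\star$, $x_t^\star$ and $\delta$ by $\eta\rho_2$;
- $DT$, $\Lambda$, $\phi$ and $y_t^\star$ by $\eta$;
- $D^2T$, $\nabla\Lambda$ and $\nabla\phi$ by $1/\rho_2$.

It preserves $\epsilon$, the recursion (1), the hypotheses and the conclusions. **From now on, $\eta=\rho_2=1$.** Condition (A4) then gives
$$\|g_t\|=\Theta(1),\qquad b_t=\Theta(1),\qquad \delta=\Theta(\epsilon),\qquad \|T_t\|=\Theta(\alpha_t)=O(\epsilon^2).$$
We abbreviate
$$A_t:=DT_t,\qquad B_t:=D^2T_t,\qquad a_t:=1-\Lambda_t,\qquad e_t:=u_t/\|u_t\|,\qquad \kappa_t:=\nabla\Lambda_t^\top e_t.$$

To treat real and non-real eigenvalues together, define the real-linear map
$$J_tx:=\|u_t\|\operatorname{Re}(xu_t)=\begin{cases}xe_t,&\Lambda_t\in\mathbb R,\ x\in\mathbb R,\\ xe_t+\bar x\bar e_t,&\Lambda_t\notin\mathbb R,\ x\in\mathbb C.\end{cases}$$
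By normality, $A_t^\top e_t=\bar\Lambda_te_t$, the projector $P_t$ commutes with $A_t$ and $A_t^\top$, and $e_t\perp\bar e_t$ in the non-real case. Hence $P_tv=J_t(e_t^Hv)$ for real $v$, and $(I-A_t)J_tx=J_t(a_tx)$.

The first lemma is standard perturbation theory.

**Lemma 4.1 (Local regularity).** *For every $t$:*

1. *$\|I-A_t\|\le1+O(\epsilon)$.*
2. *On a ball of radius $\Theta(1)$ around $z_t^\dagger$, the eigenvalue $\Lambda$ is everywhere real or nowhere real. There it has a unit eigenvector $e(z)$, real if $\Lambda$ is, with $e(z_t^\dagger)=e_t$. The derivatives of $\Lambda$, $\phi$ and $e$ are $O(1)$ and $O(1)$-Lipschitz on this ball, and*
$$\nabla\Lambda_t^\top h=e_t^HB_t[h,e_t],\qquad \nabla\phi_t=-\operatorname{Re}(\bar a_t\nabla\Lambda_t).\tag{4}$$
3. *$\|z_{t+1}^\dagger-z_t^\dagger\|\le2\|T_t\|$ and $\|u_{t+1}\|=\|u_t\|$. Each of $\Lambda_t,J_t,P_t,g_t,b_t,\kappa_t$ is $O(1)$ and changes by $O(\epsilon^2)$ from $t$ to $t+1$.*

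### 4.2 Approximate Normality Suppresses the Rotational Term

Only three terms of the quadratic part of $T$ survive at leading order.

**Lemma 4.2 (Quadratic part).** *For $v=J_tx+w$ with $w\in U_t^\perp$,*
$$\tfrac12B_t[v,v]=J_t\big(x\,\nabla\Lambda_t^\top w+\tfrac12\kappa_tx^2\big)+b_t|x|^2g_t+O(\epsilon\|v\|^2).\tag{5}$$
*If $\Lambda_t\notin\mathbb R$, then*
$$P_t^\perp B_t[u_t,u_t]=O(\epsilon),\qquad \nabla\Lambda_t^\top\bar e_t=O(\epsilon).\tag{6}$$
*In all cases, $\Lambda_t\ne0$.*

The first bound in (6) is the new one, and it disposes of the rotational term. The source paper treats $\Lambda_t\neq0$ as a standing condition, whereas here it follows from the assumptions. We need it to compute the projection.

**Lemma 4.3 (Projected step).** *For every $t$, we have $|a_t|=1$, $|\Lambda_t|=\Theta(1)$, and*
$$z_{t+1}^\dagger=z_t^\dagger-T_t-b_t\delta_t^2g_t+O(\epsilon^4).\tag{7}$$

We can now simplify (1). Write $v_t^\star=J_tx_t+w_t$, where $x_t:=x_t^\star$ and $w_t:=P_t^\perp v_t^\star$. Since $|a_t|=1$, we have $a_t\overline{y_t^\star}=-\nabla\Lambda_t^\top w_t$. The components of (1) in $U_{t+1}$ and $U_{t+1}^\perp$ therefore give
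$$x_{t+1}=(a_t-\nabla\Lambda_t^\top w_t)\,x_t,\tag{8}$$
$$w_{t+1}=(I-A_t)w_t+b_t(\delta_t^2-|x_t|^2)g_t+O(\epsilon^3+\epsilon\|v_t^\star\|^2).\tag{9}$$
To obtain (9), replace $P_{t+1}^\perp$ by $P_t^\perp$, which costs $O(\epsilon^2)(\|w_t\|+\epsilon^2+|x_t|^2)$. Then use (6) and $\epsilon^2\|w_t\|\le\epsilon^3+\epsilon\|w_t\|^2$.

### 4.3 A Staggered Energy Bounds the Prediction

**Lemma 4.4 (Energy bound).** *For $t\le\mathcal T$,*
$$\mathcal E_t:=\epsilon^2+\|w_t\|^2+b_t|x_{t+1}|^2=O(\epsilon^2)\qquad\text{and}\qquad\|v_t^\star\|=O(\epsilon).$$

The index of $x_{t+1}$ matters. With $x_t$ in its place, the increment of the energy contains the cubic term $2b_t|x_t|^2g_t\cdot A_tw_t$, which the source paper controls through its assumption on $w_t\cdot A_tw_t$. With the shift, this term does not arise.

### 4.4 The Corrected Prediction Is an Approximate Orbit

The recursion (8) omits the term $\frac12\kappa_tx^2$ of (5). A correction of size $O(\epsilon^2)$ accounts for it.

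**Lemma 4.5 (Approximate orbit).** *Let $c_t:=\kappa_t/(2a_t\Lambda_t)$ and $\hat z_t:=z_t^\dagger+v_t^\star+J_t(c_tx_t^2)$. Then $\hat z_t=z_t^\dagger+v_t^\star+O(\epsilon^2)$ for $t\le\mathcal T$, and*
$$\hat z_{t+1}=\hat z_t-T(\hat z_t)+O(\epsilon^3)\qquad\text{for }t<\mathcal T.$$

The map $I-T$ is $(1+O(\epsilon))$-Lipschitz within distance $O(\epsilon)$ of $z_t^\dagger$. Over $O(\epsilon^{-1})$ steps, errors of size $O(\epsilon^3)$ therefore accumulate to $O(\epsilon^2)$. This yields Theorem 3.2; see Appendix A.4.

## 5 CONCLUSION

We reproved the tracking theorem for minimax methods at EoS, at full strength and with two fewer hypotheses. The argument uses the recursion (1) only through (8) and (9). The theorem therefore remains true if the rotational term is deleted from (1).

**Limitation and Future Work** We retain the normality assumptions and the horizon $O(\epsilon^{-1})$. By (6), a theorem in which the rotational term acts at leading order must go beyond Assumption 3.1. Weakening (A6) is the natural place to start.

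## AI USE STATEMENT

An AI model produced the proofs and the text of this paper. The proofs have not been checked in a proof assistant.

## A PROOFS AND MISSING DETAILS IN SECTIONS 3 AND 4

Besides the spectral theorem for normal matrices, we use two textbook facts.

- **Riesz projector** (Kato, 1995, Chapter I, §5). If a circle avoids the spectrum of a matrix $M$, then $\frac1{2\pi i}\oint(\zeta I-M)^{-1}d\zeta$ is a projector onto the sum of the generalized eigenspaces of the enclosed eigenvalues.
- **Lagrange multipliers** (Nocedal & Wright, 2006, Theorem 12.1). Consider a local minimizer of a $C^1$ function under finitely many $C^1$ equality and inequality constraints. If the constraint gradients are linearly independent there, then the gradient of the objective is a linear combination of the gradients of the active constraints.

### A.1 Local Structure of the Update Operator

*Proof of Lemma 4.1.* **1.** Since $z_t^\dagger\in\mathcal M$, we have $|a_t|\le1$. Normality and (A5) then give $\|I-A_t\|\le1+O(\epsilon)\|A_t\|$. For small $\epsilon$ this forces $\|A_t\|\le3$, and the claim follows.

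**2.** On the circle $|\zeta-\Lambda_t|=\Delta/2$, normality and (A2) give $\|(\zeta I-A_t)^{-1}\|\le2/\Delta$. If $\|z-z_t^\dagger\|\le\Delta/4$, then $\|DT(z)-A_t\|\le\Delta/4$, so a Neumann series gives $\|(\zeta I-DT(z))^{-1}\|\le4/\Delta$. Let
$$\Pi(z):=\frac1{2\pi i}\oint(\zeta I-DT(z))^{-1}d\zeta.$$
Differentiating under the integral and using (A3) shows that $D\Pi$ is $O(1)$ and $O(1)$-Lipschitz. By continuity, $\Pi(z)$ has rank one, and $\|\Pi(z)e_t\|\ge\frac12$ on a ball of radius $\Theta(1)$. On that ball, the same derivative bounds pass to
$$e(z):=\frac{\Pi(z)e_t}{\|\Pi(z)e_t\|},\qquad \Lambda(z)=e(z)^HDT(z)e(z),$$
and hence to $\phi$.

If $\Lambda_t$ is real, then $\Pi$, $e$ and $\Lambda$ are real. Otherwise $|\Lambda_t-\bar\Lambda_t|>\Delta$, so the disk bounded by the circle misses the real axis.

For the first formula in (4), differentiate $DT(z)e(z)=\Lambda(z)e(z)$ at $z_t^\dagger$ and multiply by the left eigenvector $e_t^H$. The second formula is the chain rule.

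**3.** The point $z_t^\dagger\in\mathcal M$ lies at distance $\|T_t\|$ from $z_t^\dagger-T_t$, and the projection $z_{t+1}^\dagger$ is at least as close. Thus $\|z_{t+1}^\dagger-z_t^\dagger\|\le2\|T_t\|=O(\epsilon^2)$. By part 2 and (A3), $\|u_{t+1}\|=\|u_t\|$, and $\Lambda_t,\nabla\Lambda_t,\nabla\phi_t,B_t$ change by $O(\epsilon^2)$.

The vector $e_{t+1}$ is a unimodular multiple of $e(z_{t+1}^\dagger)=e_t+O(\epsilon^2)$. Coherence of the phases therefore gives $e_{t+1}=e_t+O(\epsilon^2)$. The remaining quantities are built from these bounded ones by sums, products, conjugation and division by $\|g_t\|^2=\Theta(1)$. □

*Proof of Lemma 4.2.* We drop the index $t$. For $h\in\mathbb C^d$, let $E_h$ be the matrix of $k\mapsto B[h,k]$. Condition (A6) says that
$$E_hA^\top+AE_h^\top-E_h^\top A-A^\top E_h=O(\epsilon\|h\|).$$
Applying this matrix to $e$ gives
$$(A^\top-\bar\Lambda I)\,B[h,e]=(A-\Lambda I)\,E_h^\top e+O(\epsilon\|h\|).\tag{10}$$

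We draw two consequences. First, multiply (10) by $e^\top$, using $e^\top A^\top=\Lambda e^\top$ and $e^\top A=\bar\Lambda e^\top$. The result is $2(\Lambda-\bar\Lambda)\,e^\top B[h,e]=O(\epsilon\|h\|)$. By (A2) and complex conjugation,
$$e^\top B[h,e]=O(\epsilon\|h\|)\quad\text{and}\quad e^HB[h,\bar e]=O(\epsilon\|h\|)\qquad\text{if }\Lambda\notin\mathbb R.\tag{11}$$
Second, apply $P^\perp$ to (10). By normality and (A2), $A^\top-\bar\Lambda I$ has an inverse of norm at most $1/\Delta$ on the complexification of $U^\perp$. Since $k^\top E_h^\top e=e^\top B[h,k]$, we obtain
$$\|P^\perp B[h,e]\|\le O(1)\sup_{k\in U^\perp,\ \|k\|\le1}|e^\top B[h,k]|+O(\epsilon\|h\|).\tag{12}$$

**Proof of (6).** Take $h=e$ in (12). The supremum is $O(\epsilon)$ by (11) and the symmetry of $B$, so $P^\perp B[e,e]=O(\epsilon)$. Also, $\nabla\Lambda^\top\bar e=e^HB[e,\bar e]=O(\epsilon)$ by (4) and (11).

**Proof of (5).** Expand $B[v,v]$ bilinearly. The term $B[w,w]$ is $O(\epsilon\|w\|^2)$ by (A5).

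In $e^HB[v,v]$, all terms with an argument $\bar x\bar e$ are $O(\epsilon\|v\|^2)$ by (11). Hence (4) gives
$$e^HB[v,v]=\kappa x^2+2x\,\nabla\Lambda^\top w+O(\epsilon\|v\|^2).$$

In $P^\perp B[v,v]$, the terms that mix $w$ with $e$ or $\bar e$ are $O(\epsilon\|v\|^2)$. This follows from (12) with $h=w$, condition (A5) and conjugation. In the non-real case, the $x^2$ and $\bar x^2$ terms obey the same bound by (6). In both cases, what remains is $|x|^2P^\perp B[u,\bar u]$. By (A7) and the definition of $b$,
$$P^\perp B[u,\bar u]=2bg+O(\epsilon).\tag{13}$$
Adding the two components proves (5).

**Proof that $\Lambda\ne0$.** Suppose $\Lambda=0$. Then $e=u$ is real, and (4) gives $E_e^\top e=\nabla\Lambda=-\nabla\phi$. Take $h=e$ in (10), apply $P^\perp$ and use (13) to get
$$2bA^\top g+Ag=O(\epsilon).$$
Since $b>0$, the inner product with $g$ gives $g\cdot Ag=O(\epsilon)$. By Lemma 4.1(1),
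$$\|Ag\|^2=\|(I-A)g\|^2-\|g\|^2+2g\cdot Ag\le O(\epsilon).$$
But $g\in U^\perp$, so (A2) gives $\|Ag\|\ge\Delta\|g\|=\Theta(1)$. This is a contradiction for small $\epsilon$. □

### A.2 The Projected Step

*Proof of Lemma 4.3.* We show by induction that $\phi(z_t^\dagger)=0$, which is equivalent to $|a_t|=1$. This holds at $t=0$, so assume it at $t$. If $\Lambda_t$ is real, it equals 2, because Lemma 4.2 excludes 0. Otherwise $|\Lambda_t|\ge|\operatorname{Im}\Lambda_t|>\Delta/2$. Thus $|\Lambda_t|=\Theta(1)$.

Let $\sigma:=\|T_t\|$ and $s:=z_{t+1}^\dagger-z_t^\dagger$, so that $\|s\|\le2\sigma$. On the ball of Lemma 4.1, the set $\mathcal M$ is given by $\phi\le0$ and $\Psi=0$, where
$$\Psi(z):=J_t\big(e(z)^HT(z)/\Lambda_t\big)\in U_t.$$
Within distance $2\sigma$ of $z_t^\dagger$ we have $T(z)=O(\sigma)$. The product rule, the identity $e_t^HA_t=\Lambda_te_t^H$ and Lemma 4.1(2) then give
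$$D\Psi(z)=P_t+O(\sigma),\qquad \nabla\phi(z)=\nabla\phi_t+O(\sigma).$$
Since $\Psi$ vanishes at both ends of the step, $P_ts=O(\sigma^2)$.

For $p\in U_t$ and $\nu\in\mathbb R$, the norm $\|p+\nu\nabla\phi_t\|$ is comparable to $\|p\|+|\nu|$, because $\|g_t\|=\Theta(1)$ and $\|\nabla\phi_t\|=O(1)$. The constraint gradients at $z_{t+1}^\dagger$ are therefore linearly independent. So there are multipliers $p\in U_t$ and $\nu\in\mathbb R$ with
$$-(s+T_t)=p+\nu\nabla\phi_t+O(\sigma)(\|p\|+|\nu|),\qquad \nu\,\phi(z_{t+1}^\dagger)=0.$$
The left side of the first equation is $O(\sigma)$, so $\|p\|+|\nu|=O(\sigma)$. Apply $P_t^\perp$, and use $P_tT_t=0$ and $P_ts=O(\sigma^2)$, to obtain
$$s=-T_t-\nu g_t+O(\sigma^2).$$
Expanding $\phi$ along this step gives
$$0\ge\phi(z_{t+1}^\dagger)=\alpha_t-\nu\|g_t\|^2+O(\sigma^2).$$
As $\alpha_t=\Theta(\sigma)$ is positive and small, $\nu\ne0$. Hence $\phi(z_{t+1}^\dagger)=0$, which completes the induction. The last display now gives $\nu=\alpha_t/\|g_t\|^2+O(\sigma^2)=b_t\delta_t^2+O(\epsilon^4)$, which proves (7). □

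### A.3 The Predicted Dynamics

We use the following observation twice.

**Growth principle.** Let $q_t\ge0$ and $q_0=O(\epsilon^2)$. Suppose that $q_{t+1}\le(1+C\epsilon)q_t$ whenever $t<\mathcal T$ and $q_t\le\epsilon$, where $C=O(1)$. Then $q_t=O(\epsilon^2)$ for all $t\le\mathcal T$.

Indeed, $\exp(C\epsilon\mathcal T)\,q_0$ is $O(\epsilon^2)$, so it is at most $\epsilon$ when $\epsilon$ is small. Induction then gives $q_t\le(1+C\epsilon)^tq_0$.

*Proof of Lemma 4.4.* Since $\|v_0^\star\|=O(\epsilon)$, equation (8) gives $\mathcal E_0=O(\epsilon^2)$.

Suppose $\mathcal E_t\le\epsilon$ and put $r:=\sqrt{\mathcal E_t}$, so that $r^2\le\epsilon\le r$. By (8), $|x_{t+1}|=(1+O(r))|x_t|$, and therefore $\|v_t^\star\|=O(r)$. Together with Lemma 4.1(3), this gives
$$f:=b_{t+1}|x_{t+1}|^2g_{t+1}=b_t|x_t|^2g_t+O(r^3).$$
Both $\delta_t^2$ and $r^3$ are $O(\epsilon r)$, so (9) reads
$$w_{t+1}+f=(I-A_t)w_t+O(\epsilon r).$$
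By Lemma 4.1(1), $\|w_{t+1}+f\|\le\|w_t\|+O(\epsilon r)$. In particular, $w_{t+1}=O(r)$.

By (4) and $|a_{t+1}|=1$, we have $|a_{t+1}-\nabla\Lambda_{t+1}^\top w_{t+1}|^2=1+2g_{t+1}\cdot w_{t+1}+O(r^2)$. Equation (8) at time $t+1$ thus gives
$$b_{t+1}|x_{t+2}|^2=b_{t+1}|x_{t+1}|^2+2f\cdot w_{t+1}+O(r^4).$$
Completing the square and using $\|f\|^2=O(r^4)$, we find
$$\mathcal E_{t+1}=\epsilon^2+\|w_{t+1}+f\|^2+b_{t+1}|x_{t+1}|^2+O(r^4)\le\mathcal E_t+O(\epsilon r^2)=(1+O(\epsilon))\,\mathcal E_t.$$
The growth principle gives $\mathcal E_t=O(\epsilon^2)$, and so $\|v_t^\star\|=O(\sqrt{\mathcal E_t})=O(\epsilon)$. □

*Proof of Lemma 4.5.* By Lemmas 4.1(3) and 4.3, $c_t=O(1)$ and $c_{t+1}=c_t+O(\epsilon^2)$. By Lemma 4.4, $v_t^\star=O(\epsilon)$ and $J_t(c_tx_t^2)=O(\epsilon^2)$, which proves the first claim. Taylor's formula at $z_t^\dagger$, followed by (5), gives
$$
\begin{aligned}
\hat z_t-T(\hat z_t)&=z_t^\dagger-T_t+(I-A_t)\big(v_t^\star+J_t(c_tx_t^2)\big)-\tfrac12B_t[v_t^\star,v_t^\star]+O(\epsilon^3)\\
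&=\Big[z_t^\dagger-T_t+(I-A_t)w_t-b_t|x_t|^2g_t\Big]\\
&\qquad+J_t\Big[(a_t-\nabla\Lambda_t^\top w_t)x_t+\big(a_tc_t-\tfrac12\kappa_t\big)x_t^2\Big]+O(\epsilon^3).
\end{aligned}
$$
Adding (7) and (9) shows that the first bracket is $z_{t+1}^\dagger+w_{t+1}+O(\epsilon^3)$.

The choice of $c_t$ gives $a_tc_t-\frac12\kappa_t=a_t^2c_t$. By (8), the second bracket is then $x_{t+1}+c_t(a_tx_t)^2$, and $a_tx_t=x_{t+1}+O(\epsilon^2)$. So this bracket equals $x_{t+1}+c_{t+1}x_{t+1}^2+O(\epsilon^3)$. It has size $O(\epsilon)$, so replacing $J_t$ by $J_{t+1}$ costs $O(\epsilon^3)$. The total is $\hat z_{t+1}+O(\epsilon^3)$. □

### A.4 Proof of the Theorem

*Proof of Theorem 3.2.* Let $q_t:=\epsilon^2+\|z_t-\hat z_t\|$. Since $z_0=z_0^\dagger+v_0^\star$, Lemma 4.5 gives $q_0=O(\epsilon^2)$.

Suppose $t<\mathcal T$ and $q_t\le\epsilon$. Then the segment from $z_t$ to $\hat z_t$ lies within $O(\epsilon)$ of $z_t^\dagger$. On this segment,
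$$\|I-DT(z)\|\le\|I-A_t\|+\|z-z_t^\dagger\|\le1+O(\epsilon).$$
The mean value inequality and Lemma 4.5 give
$$q_{t+1}\le\epsilon^2+(1+O(\epsilon))\|z_t-\hat z_t\|+O(\epsilon^3)\le(1+O(\epsilon))\,q_t.$$
By the growth principle, $q_t=O(\epsilon^2)$ for all $t\le\mathcal T$. Thus $z_t=z_t^\dagger+v_t^\star+O(\epsilon^2)$, which is (2) because $\delta=\Theta(\epsilon)$.

Finally, Lemma 4.1(2) allows us to expand $\Lambda$ at $z_t^\dagger$:
$$\Lambda(z_t)=\Lambda_t+\nabla\Lambda_t^\top(w_t+J_tx_t)+O(\epsilon^2)=\Lambda_t-a_t\overline{y_t^\star}+\kappa_tx_t+O(\epsilon^2).$$
In the non-real case, the last step discards $\bar x_t\nabla\Lambda_t^\top\bar e_t$, which is $O(\epsilon^2)$ by (6). This is (3). □
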